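# A SHORT CONSISTENCY PROOF FOR THE LAGUERRE ESTIMATOR OF A POISSON MIXING DENSITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT: This paper gives a short, self-contained proof of Honoré's (1989) theorem that the Laguerre estimator of a bounded Poisson mixing density is consistent in a weighted $L_2$ norm. The order $I(n)$ of the estimator is assumed to satisfy $I(n)\to\infty$ and $4^{I(n)}/n\to0$, as in Honoré's argument. The proof bounds the whole variance by the second moment of a single binomial coefficient. We also find exactly which non-random orders give consistency for every bounded density. This shows that the condition $I(n)/n\to0$, which appears in the original statement by an evident misprint, is not sufficient.

ABBREVIATED TITLE: Poisson Mixing Densities.

AMS SUBJECT CLASSIFICATION: Primary 62G07; secondary 62G20.

KEY WORDS: Poisson mixtures; Laguerre polynomials; binomial coefficients; consistency.

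## 1. Introduction

The probabilities in a mixture of Poissons determine the Laguerre coefficients of the mixing density. Honoré (1989) replaced the probabilities by sample frequencies, truncated the series at order $I(n)$, and proved that the resulting estimator is consistent when the density is bounded and $I(n)$ increases slowly enough. The purpose of this paper is to simplify that proof. The $i$th estimated coefficient is the sample mean of $(-1)^X\binom iX$, where $X$ is the observed count. The absolute values of these statistics run down a column of Pascal's triangle, so they add up to one binomial coefficient. This bounds the variance of the estimator in one line.

Laguerre estimators for this model were also studied by Walter (1985), Walter and Hamedani (1991), and Comte and Genon-Catalot (2015), and Hengartner (1997) used orthogonal polynomials on a bounded interval (see De Canditiis and Pensky (2015) for an overview). Our comparison is with the proofs of Honoré (1989), Roueff and Rydén (2005), and Rebafka and Roueff (2010). Like them, we separate bias from variance. The treatment of the coefficients as sample means is also standard, and the closest statement is Proposition 3 of Roueff and Rydén. The saving lies in the variance bound. Honoré expands the variance in the covariances of the frequencies and bounds it by a triple sum of polynomial coefficients. In their more general settings, Roueff and Rydén use a trace involving an inverse Gram matrix, and Rebafka and Roueff use a covariance matrix and a growth estimate for polynomial coefficients. None of these is needed here. The shorter argument also gives an explicit risk bound and leads to the exact range of admissible orders.

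One correction to the original statement is necessary. It is printed with the condition $I(n)n^{-1}\to0$, whereas the derivation preceding it requires $\tilde d_{I(n)}n^{-1}\to0$, where $\tilde d_I$ is the triple sum just mentioned. That sum equals

$$\tilde d_I=\sum_{i=0}^I\sum_{j=0}^i\sum_{k=0}^i\binom ij\binom ik=\frac{4^{I+1}-1}{3},$$

so the intended condition is $4^{I(n)}/n\to0$. We prove the theorem under this condition, and we show that it is false under the printed one.

Section 2 introduces the Laguerre polynomials and verifies that they are an orthonormal basis. Section 3 proves the consistency theorem, including its extension to data-dependent orders, and then Honoré's second theorem, on densities with known bounded support. Section 4, which is not needed for these proofs, determines the admissible non-random orders. The estimators that Honoré sketches for other mixtures and other inner products are not part of his two theorems and are not treated.

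## 2. Laguerre Polynomials

Write $\langle f,h\rangle=\int_0^\infty f(\theta)h(\theta)e^{-\theta}\,d\theta$ and $\|f\|^2=\langle f,f\rangle$, and denote by $L_2(0,\infty)$ the Hilbert space of real functions with $\|f\|<\infty$. It contains every bounded density. With the convention that $\binom ij=0$ for $j>i$, the Laguerre polynomials are

$$L_i(\theta)=\sum_{j\ge0}(-1)^j\binom ij\frac{\theta^j}{j!},\qquad i=0,1,\ldots.$$

Hence, for $f\in L_2(0,\infty)$,

$$\langle f,L_i\rangle=\sum_{j\ge0}(-1)^j\binom ij\pi_j(f),\qquad\text{where}\qquad \pi_j(f)=\int_0^\infty\frac{e^{-\theta}\theta^j}{j!}f(\theta)\,d\theta. \tag{1}$$

The $L_i$ are an orthonormal basis of $L_2(0,\infty)$. Honoré quotes this classical fact, and a reader who accepts it can turn to Section 3. To keep the paper self-contained, we derive it from (1). The completeness argument is a version of the one in Courant and Hilbert (1953, Chapter II).

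For $f=\theta^k/k!$, the sequence $\pi_j(f)=\binom{j+k}k$ is a polynomial in $j$ of degree $k$ with leading coefficient $1/k!$. The sum in (1) is $(-1)^i$ times its $i$th forward difference, so it is $0$ for $k<i$ and $(-1)^i$ for $k=i$. As the leading term of $L_i$ is $(-1)^i\theta^i/i!$, the $L_i$ are orthonormal.

For $f=e^{-k\theta}$, $k=0,1,\ldots$, we have $\pi_j(f)=(k+1)^{-j-1}$, and (1) gives $\langle f,L_i\rangle=k^i/(k+1)^{i+1}$. The squares of these numbers sum to $1/(2k+1)=\|f\|^2$, so $e^{-k\theta}$ is in the closed span of the $L_i$. The substitution $u=e^{-\theta}$ maps $L_2(0,\infty)$ isometrically onto the square integrable functions on $(0,1)$, and it maps $e^{-k\theta}$ to $u^k$. Polynomials in $u$ are dense there by Weierstrass' theorem, so the $L_i$ are complete.

## 3. Mixtures of Poissons

Let $G$ be a distribution on $(0,\infty)$ with density $g\in L_2(0,\infty)$, and put $\gamma_i=\langle g,L_i\rangle$. We observe independent copies $X_1,\ldots,X_n$ of a count $X$ with $P(X=j)=\pi_j(g)$. With $\hat\pi_j$ the relative frequency of the value $j$, Honoré's estimator is

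$$\hat g_n=\sum_{i=0}^{I(n)}\hat\gamma_iL_i,\qquad \hat\gamma_i=\sum_{j\ge0}(-1)^j\binom ij\hat\pi_j=\frac1n\sum_{r=1}^n(-1)^{X_r}\binom i{X_r}.$$

By (1), the sample mean $\hat\gamma_i$ has expectation $\gamma_i$. Let $S_n(I)=\sum_{i=0}^I(\hat\gamma_i-\gamma_i)^2$. Pascal's rule gives $\sum_{i=0}^I\binom ix=\binom{I+1}{x+1}=\binom Ix+\binom I{x+1}\le2^I$, and therefore

$$E\big[S_n(I)\big]\le\frac1nE\left[\sum_{i=0}^I\binom iX^2\right]\le\frac1nE\left[\binom{I+1}{X+1}^2\right]\le\frac{4^I}n. \tag{2}$$

By Parseval's identity,

$$\|\hat g_n-g\|^2=S_n\big(I(n)\big)+\sum_{i>I(n)}\gamma_i^2, \tag{3}$$

and the last term is the tail of a convergent series. This completes the proof of the main result.

THEOREM. *Suppose that $G$ has a density $g\in L_2(0,\infty)$, as it does whenever it has a bounded density. For any non-random order $I(n)$,*

$$E\big[\|\hat g_n-g\|^2\big]\le\frac{4^{I(n)}}n+\sum_{i>I(n)}\gamma_i^2.$$

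*If $I(n)\to\infty$ and $4^{I(n)}/n\to0$, then $\|\hat g_n-g\|\to0$ in mean square, and hence in probability.*

Convergence in probability also holds for a data-dependent order with $I(n)\xrightarrow{p}\infty$ and $4^{I(n)}/n\xrightarrow{p}0$. This covers the case mentioned by Honoré, in which the two limits hold almost surely. Indeed, (3) holds for every sample, and its last term tends to $0$ in probability. Given $\varepsilon,\delta>0$ and $n\ge1/\delta$, let $J$ be the largest integer with $4^J\le\delta n$. Since $S_n(I)$ is non-decreasing in $I$, Markov's inequality and (2) give

$$P\big(S_n(I(n))>\varepsilon\big)\le P\big(4^{I(n)}>\delta n\big)+P\big(S_n(J)>\varepsilon\big)\le o(1)+\delta/\varepsilon,$$

and $\delta$ is arbitrary.

Now suppose that $g$ vanishes outside $[0,M]$ for a known $M<\infty$. Let $h_n=1_{[0,M]}\max(\hat g_n,0)$ and $a_n=\int_0^Mh_n(\theta)\,d\theta$, and put $\breve g_n=h_n/a_n$. If $a_n=0$, take $\breve g_n$ to be uniform on $[0,M]$. Let $\breve G_n$ be the distribution function of $\breve g_n$.

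Since $|h_n-g|\le|\hat g_n-g|$ pointwise, consistency of $\hat g_n$ implies $\|h_n-g\|\xrightarrow{p}0$. The Cauchy–Schwarz inequality gives $\int_0^M|f|\,d\theta\le e^{M/2}\|f\|$. Taking $f=h_n-g$ shows that $a_n\xrightarrow{p}1$, and hence that $\|\breve g_n-g\|\xrightarrow{p}0$. Taking $f=\breve g_n-g$ then shows that $\sup_\theta|\breve G_n(\theta)-G(\theta)|\xrightarrow{p}0$. This is Honoré's second theorem.

THEOREM. *Suppose that $G$ has a density $g\in L_2(0,\infty)$ that vanishes outside a known interval $[0,M]$, and that $I(n)\to\infty$ and $4^{I(n)}/n\to0$ in probability. Then $\breve g_n$ is a probability density, $\|\breve g_n-g\|\xrightarrow{p}0$, and $\breve G_n$ converges to $G$ uniformly, hence weakly, in probability.*

## 4. The Order of the Polynomial

In this section $I(n)$ is non-random. Let $b_m=\max_x\binom mx$, so that $b_m\le b_{m+1}\le2b_m$ by Pascal's rule. The de Moivre–Laplace theorem (Feller (1968), Chapter VII) states that, as $m\to\infty$,

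$$\binom mx\sim2^m\sqrt{\frac2{\pi m}}\;e^{-2(x-m/2)^2/m}\qquad\text{uniformly for }|x-m/2|\le2\sqrt m.$$

Thus $b_m^2$ is of exact order $4^m/m$, and for all large $m$,

$$\binom mx\ge e^{-9}\,b_m\qquad\text{whenever }|x-m/2|\le2\sqrt m. \tag{4}$$

Suppose first that $I(n)\to\infty$ and that $b_{I(n)}^2/n$ is bounded. The ratio $\binom{I+1}{x+1}/b_I$ is at most $2$. For fixed $x$ it tends to $0$ as $I\to\infty$, because the numerator is a polynomial in $I$. By dominated convergence, $E\big[\binom{I+1}{X+1}^2\big]=o(b_I^2)$. It follows from (2) and (3) that $E[\|\hat g_n-g\|^2]\to0$ for every density $g\in L_2(0,\infty)$.

Neither condition can be dropped. The density $g(\theta)=e^{-\theta}$ has $\gamma_i=2^{-i-1}\ne0$ for all $i$, so by (3) consistency requires $I(n)\to\infty$.

Suppose next that $b_{I(n)}^2/n$ is unbounded. Let $i(n)$ be the largest $i\le I(n)$ with $b_i\le n$. Either $i(n)=I(n)$ or $b_{i(n)}>n/2$, so

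$$b_{i(n)}^2/n\ge\min\big\{b_{I(n)}^2/n,\;n/4\big\},$$

which is also unbounded. Choose $n_1<n_2<\cdots$ such that $i_k=i(n_k)$ satisfies $b_{i_k}^2/n_k\ge4^k$. In particular, $i_k\to\infty$. Define

$$g=\sum_{k=1}^\infty2^{-k}\,1_{(i_k/2,\;i_k/2+1)}.$$

This is a density bounded by $1$, so $\gamma_i^2\le\|g\|^2\le1$ for all $i$.

If the Poisson mean $\theta$ lies in the $k$th interval and $i_k\ge4$, then

$$E\big[(X-i_k/2)^2\mid\theta\big]=\theta+(\theta-i_k/2)^2\le i_k/2+2\le i_k.$$

Chebyshev's inequality therefore gives $P\big(|X-i_k/2|\le2\sqrt{i_k}\big)\ge\frac34\,2^{-k}$. Let $\sigma_k^2$ be the variance of $\hat\gamma_{i_k}$ at sample size $n_k$. By (4), for large $k$,

$$\sigma_k^2=\frac1{n_k}\left(E\left[\binom{i_k}X^2\right]-\gamma_{i_k}^2\right)\ge\frac34\,e^{-18}\,2^k-1\longrightarrow\infty.$$

The error $\hat\gamma_{i_k}-\gamma_{i_k}$ is a sum of $n_k$ independent terms with mean zero, each bounded in absolute value by $2b_{i_k}/n_k\le2$. By Lindeberg's theorem (Billingsley (1995), Theorem 27.2), standardized sums of independent, uniformly bounded terms converge in distribution to $N(0,1)$ when the variance of the sum tends to infinity. This applies to $(\hat\gamma_{i_k}-\gamma_{i_k})/\sigma_k$, and since $i_k\le I(n_k)$, (3) yields

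$$\|\hat g_{n_k}-g\|\ge|\hat\gamma_{i_k}-\gamma_{i_k}|\xrightarrow{p}\infty.$$

Together, these arguments establish the following.

THEOREM. *Let $I(n)$ be a non-random sequence of non-negative integers. Then $\|\hat g_n-g\|\xrightarrow{p}0$ for every bounded density $g$ on $(0,\infty)$ if and only if*

$$I(n)\to\infty\qquad\text{and}\qquad4^{I(n)}=O\big(nI(n)\big).$$

*Under these conditions, the convergence holds in mean square for every density $g\in L_2(0,\infty)$.*

For example, $I(n)=\lfloor\sqrt n\rfloor$ satisfies $I(n)\to\infty$ and $I(n)/n\to0$, but the estimator with this order is inconsistent for some bounded density. The printed condition discussed in Section 1 is therefore not sufficient.
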